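# Finding a Local Maximum When Every Subarray Has Few

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an array *totally $k$-modal* if none of its subarrays, contiguous or not, has more than $k$ local maxima. We ask how many probes it takes to find one local maximum of such an array. For arrays of side $n$ with distinct entries, in any fixed dimension $d\ge2$ and for every $k\ge 2$, we show that the deterministic probe complexity is $\min\{k\lg n,\,n^{d-1}\}$ up to constants and a factor $k^{o(1)}$. The algorithm uses only comparisons and need not know $k$. The lower bound holds even if the whole array has a single local maximum, and it extends to randomized algorithms when $k\le n^{1/4}$.

## 1 Introduction

A local maximum of a list of $n$ numbers can be found by binary search. In an $n\times\cdots\times n$ array of fixed dimension $d\ge 2$, the same task takes $\Theta(n^{d-1})$ deterministic probes [3,8,9], and randomized algorithms also need polynomially many [1,12]. Demaine and Langerman [5] investigated which assumptions on a matrix restore fast search. They observed that uniqueness of the local maximum does not help. On the other hand, they showed that $O(\lg n)$ probes suffice if the matrix is *totally unimodal*, meaning that each of its submatrices has just one local maximum.

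Total unimodality is fragile. Changing one entry can destroy it, and so can taking the pointwise maximum of two matrices that have it. What survives these operations is that every submatrix has *few* local maxima. This suggests a question that appears not to have been considered: is the speedup due to uniqueness, or is a bound on the number of local maxima in each subarray enough? Call an array *totally $k$-modal* if this number is at most $k$. Every array is totally $k$-modal for some $k$, so the question covers the whole range between the two known extremes.

We show that a bound is enough, and that each permitted local maximum costs roughly one binary search. In fixed dimension, $O(k^{1+o(1)}\lg n)$ probes suffice, and $\Omega(k\lg n)$ deterministic probes are necessary until the general bound $n^{d-1}$ takes over. The precise bounds are collected in Table 1. As a special case, they give the logarithmic bound for totally unimodal arrays of fixed dimension anticipated in [5]. By contrast, unimodality of rows and columns cannot be relaxed in this way: allowing two local maxima per line already makes the complexity polynomial.

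| Assumption | Upper bound | Lower bound |
|---|---|---|
| None | $O(n^{d-1})$ [9] | $\Omega(n^{d-1})$ [3,8] |
| Totally unimodal, $d=2$ | $O(\lg n)$ [5] | $\Omega(\lg n)$, comparison-based [5] |
| Totally $k$-modal, $k\ge2$ | $O(k\lg^{2d}n)$ [Thm. 1] | $\Omega(\min\{k\lg n,\,n^{d-1}\})$ [Thm. 3] |
| | $O\big(k\,2^{6d\sqrt{\lg k\lg\lg k}}\lg n\big)$ [Thm. 2] | $\Omega(k\lg n)$, randomized, if $k\le n^{1/4}$ [Thm. 4] |
| Unimodal columns, $d=2$ | $O(\lg^2n)$ [5] | $\Omega(\lg^2 n)$ [5] |
| At most two local maxima per line | $O(n^{d-1})$ [9] | $\Omega(n^{1/4}\lg n)$, randomized [Thm. 4] |

**Table 1.** Probes needed to find a local maximum of an array of side $n$ and fixed dimension $d\ge2$. Bounds are deterministic unless marked otherwise.

We know of no earlier polylogarithmic bound even for $d=k=2$. The algorithm of [5] discards quadrants, and relies on uniqueness to show that they miss the maximum. Uniqueness also underlies the work on unique-sink orientations of grids [6,7,11]. There the indices on each axis are unordered and the bounds are at least linear in $n$. All of these methods converge to the global optimum, and for $k=2$ that can require reading essentially the whole array (Lemma 8).

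Our algorithm discards no region. It climbs, and we show that a long climb exhibits a single subarray with many local maxima. The construction borrows three standard ideas. The first is Clarkson's reweighting [4], which Gärtner et al. [6] applied to unique-sink orientations of grids. The others are caching of recently used items and heavy-path decomposition [10]. Our lower bounds hide an increasing path, as in Aldous [2], and the path changes coordinates cyclically, as in Aaronson [1].

Section 2 describes total $k$-modality by forbidden configurations. Section 3 reduces the search to a one-dimensional game and gives a simple $O(k\lg^{2d}n)$ algorithm. Section 4 proves the main upper bound. Lower bounds follow for deterministic algorithms (Section 5) and randomized algorithms (Section 6).

## 2 Forbidden Families of Peaks

Write $[n]=\{1,\dots,n\}$ and $L=\lceil\lg n\rceil$, where $n\ge2$. All intervals consist of integers. An *array* is a function $f:[n]^d\to\mathbb R$ with distinct values. Throughout, $d\ge2$ is fixed, hidden constants depend only on $d$, and only probes are counted.

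A *subarray* is the restriction of $f$ to $S_1\times\cdots\times S_d$, for arbitrary nonempty sets $S_i\subseteq[n]$. Two of its points are *adjacent* if they differ in just one coordinate $i$, where they are consecutive in $S_i$. A *local maximum* is a point whose value exceeds that of every adjacent point.

*Brackets.* A *bracket* is a triple of integers $(l,x,r)$ with $0\le l<x<r\le n+1$. Its *center* is $x$, and its *marks* are $l$, $x$ and $r$. It *covers* the integers strictly between $l$ and $r$, other than $x$. Two brackets *conflict* if one covers a mark of the other. In particular, equal brackets do not conflict.

*Peaks.* A *peak* is a point $x\in[n]^d$ together with a bracket $(l_i,x_i,r_i)$ for each coordinate $i$, such that replacing any one $x_i$ by $l_i$ or $r_i$ either decreases $f$ or leaves the domain. Two peaks are *compatible* if their brackets conflict in no coordinate.

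**Lemma 1.** *An array is totally $k$-modal if and only if it does not have $k+1$ pairwise compatible peaks at distinct points.*

*Proof.* Given such peaks, let $S_i$ consist of their marks in coordinate $i$ that lie in $[n]$. No bracket in coordinate $i$ covers an element of $S_i$. Hence all $k+1$ points are local maxima of $S_1\times\cdots\times S_d$.

Conversely, bracket each local maximum of a subarray by its predecessors and successors in the sets $S_i\cup\{0,n+1\}$. This gives pairwise compatible peaks. ∎

Thus, like the total properties in [5], total $k$-modality is defined by finitely many forbidden partial orders, here on subarrays of side at most $3k+3$. The next lemma gives two sources of examples.

**Lemma 2.** *An array that is the pointwise maximum of $k$ totally unimodal arrays is totally $k$-modal. An array that differs from a totally unimodal array in $e$ entries is totally $(1+(2d+1)e)$-modal.*

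*Proof.* Fix a subarray. A local maximum of the pointwise maximum is also a local maximum of an array that attains the maximum there. For the second claim, a local maximum that is neither a changed entry nor adjacent to one was a local maximum before the change. ∎

## 3 Reduction to One Dimension

Consider the following game on an interval $I=[a,b]\subseteq[n]$, with a start point $x_0\in I$. In round $t$, the player *offers* a set $Q_t\subseteq I$. This set must contain $a$, $b$, and every point of $I$ within distance $1$ of $x_{t-1}$. An opponent then chooses a point $x_t\in Q_t$, the *hit*. The bracket of the round is $(l,x_t,r)$, where $l$ and $r$ are the predecessor and successor of $x_t$ in $Q_t\cup\{a-1,b+1\}$.

Because both endpoints are offered, we have the following property.

> $(*)$ A bracket produced on $[a,b]$ has its marks in $[a-1,b+1]$ and covers only points of $[a+1,b-1]$.

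Consequently, brackets produced on disjoint intervals never conflict. The *end brackets* of $[a,b]$ are those obtained in the same way from the set $\{a,b\}$. They also satisfy $(*)$, and they do not conflict with each other.

A strategy for the game on $[n]$ yields an algorithm, which we call the *product search*. Run one copy of the strategy for each coordinate, starting from $x_0=(1,\dots,1)$. In round $t$, probe the Cartesian product of the $d$ offers, and let $x_t$ be its point of largest value. If $x_t=x_{t-1}$, stop and output this point. Otherwise, report the coordinates of $x_t$ as the hits of the $d$ games. If offers have size at most $q$, a round costs at most $q^d$ probes.

**Lemma 3.** *The product search can stop only at a local maximum. If it does not stop within $T$ rounds on a totally $k$-modal array, then any $k+1$ of these rounds include two whose brackets conflict in some coordinate.*

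*Proof.* Round $t$ probes $x_{t-1}$ and all its neighbors, which proves the first claim. While the search continues, $f(x_t)$ strictly increases, so the points $x_t$ are distinct. Each $x_t$ forms a peak with the brackets of its round, and Lemma 1 applies. ∎

It remains to design strategies with small offers and few conflicts. The array plays no further role in this task.

**Theorem 1.** *There is an algorithm that, without knowing $k$, finds a local maximum of a totally $k$-modal array with at most $(kL^d+1)(2L+1)^d$ probes.*

*Proof.* Halve $[n]$ repeatedly to obtain a binary tree of intervals of depth $L$. Given the previous hit $x$, partition $[n]$ into the leaf $\{x\}$ and the siblings of the nodes on the path from that leaf to the root. Offer the endpoints of these intervals. This is a legal offer of at most $2L+1$ points.

Every resulting bracket is an end bracket of a node whose depth lies in $[1,L]$. Two nodes of equal depth are equal or disjoint, so their end brackets do not conflict. Among $kL^d+1$ rounds, some $k+1$ have the same vector of $d$ depths. By Lemma 3, the search has stopped by then. ∎

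## 4 A Nearly Optimal Algorithm

Theorem 1 loses logarithmic factors separately in each coordinate. To avoid this, we will color the rounds with a number of colors independent of $n$, while tolerating a number of conflicts per round that is proportional to $L$. Over the $d$ coordinates, the numbers of colors multiply, but the numbers of conflicts only add.

### 4.1 The Strategy

Fix integers $s,B\ge2$, and put $N_j=sLB^j$. A *session of order $j$* is a strategy for $N_j$ rounds of the game, defined recursively below.

We use one basic operation. Suppose the points of an interval have nonnegative weights with total $W>0$. Then there are fewer than $s$ *cut points* such that each maximal run of other points has weight at most $W/s$. To find them, scan from left to right and cut at each point that brings the weight since the previous cut above $W/s$.

*Order $0$.* Initially every point has weight $1$. In each round, offer the cut points for the current weights, together with the at most five points required by the rules. After the hit, double the weight of every point covered by the bracket.

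*Order $j\ge1$.* Maintain a partition of $I$ into intervals called *pieces*, each running its own session of order $j-1$. Initially the only piece is $I$, with start point $x_0$. In round $t$, a piece is *open* if it contains one of the last $s$ terms of $x_0,\dots,x_{t-1}$ (all terms, if there are fewer than $s$). Otherwise it is *closed*. The round has three steps.

1. Offer the endpoints of all closed pieces, together with the current offers of the sessions of all open pieces.
2. Pass the hit $x_t$ to the session of the piece $P$ containing it. Do so even if $P$ is closed: in that case $x_t$ is an endpoint of $P$, so it belongs to that session's offer. The other sessions do not advance.
3. If the session of $P$ has now received $N_{j-1}$ hits, *split* $P$. Weight each point of $P$ by the number of these hits it received, and compute cut points. Replace $P$ by its *children*, which are the cut points (as singletons) and the maximal runs of other points. Each child begins a fresh session. The child containing $x_t$ starts at $x_t$, and the others start at their left endpoints.

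A child counts as a new piece even if it is the same interval as its parent.

The offers are legal. The piece containing $x_{t-1}$ is open, and $x_{t-1}$ is the latest hit or the start point of its session. That session therefore offers $x_{t-1}$ and its neighbors within the piece. A neighbor in another piece is an endpoint of that piece, and the endpoints of all pieces are offered.

Call a round open or closed according to the state of the piece that is hit. In an open round, the bracket equals the one produced in the session of that piece. In a closed round, it is an end bracket of the piece.

### 4.2 Counting Conflicts

The following lemmas hold against every opponent, and for unfinished as well as finished sessions.

**Lemma 4.** *A session of order $j\ge1$ has at most $2sB$ pieces over its lifetime. For every $j\ge0$, the offers of a session of order $j$ have size at most $8Bs^{j+1}$.*

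*Proof.* There are at most $N_j/N_{j-1}=B$ splits, each creating at most $2s-1$ children. This proves the first claim.

At most $s$ pieces are open at a time. So the maximum offer sizes satisfy $q_0\le s+4\le4sB$ and $q_j\le4sB+sq_{j-1}$. Hence $q_j\le4sB(1+s+\cdots+s^j)\le8Bs^{j+1}$. ∎

**Lemma 5.** *In a session of order $j$, each integer $z$ is covered in at most $(2j+4)N_j/s$ rounds.*

*Proof.* Let $j=0$. The points covered by a bracket form at most two runs without cut points. Each round therefore multiplies the total weight by at most $1+2/s$, and the total never exceeds
$$n(1+2/s)^{sL}\le ne^{2L}\le2^{4L}.$$
So the weight of $z$ is doubled at most $4L=4N_0/s$ times.

Now let $j\ge1$. A round can cover $z$ only if the piece hit contains $z$. The pieces containing $z$ succeed one another in time, and all but the last receive $N_{j-1}$ hits. Thus at most $B$ of them are ever hit. By induction, their open rounds cover $z$ at most $B(2j+2)N_{j-1}/s=(2j+2)N_j/s$ times.

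A piece that is hit stays open for the next $s$ rounds, or until it is split. If it exists for $\tau$ rounds, it is therefore hit while closed at most $\tau/s+1$ times. Summing over the at most $B$ pieces above gives at most $N_j/s+B\le2N_j/s$ closed rounds. ∎

The next lemma is the main step. Put $\lambda=\lg(4sB)\ge4$.

**Lemma 6.** *Suppose a session of order $j$ has run for $t$ rounds. One can delete at most $17j^2t/s$ rounds and color the rest with at most $2sB\lambda^j$ colors, so that each remaining round conflicts with fewer than $N_0$ others of its color.*

*Proof.* We construct, by induction, a coloring with at most $\chi_j$ colors that deletes at most $\delta_jt$ rounds, where
$$\delta_0=0,\qquad \chi_0=1,\qquad \delta_j=\delta_{j-1}+\frac{8j+9}{s},\qquad \chi_j=2sB+\lambda\chi_{j-1}.$$
This suffices, because $\delta_j=(4j^2+13j)/s\le17j^2/s$ and $\chi_j\le\lambda^j(1+2sB/3)\le2sB\lambda^j$. For $j=0$ there are at most $N_0$ rounds, so one color is enough.

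Let $j\ge1$. The pieces that have existed form a rooted tree with at most $2sB$ nodes. For each split piece, choose a child whose subtree has the most nodes and call it *heavy*. Call its other children *light*. The *light depth* of a piece is the number of light nodes on the path from the root to it. Passing to a light child at least halves the size of the subtree, so the light depth takes at most $1+\lg(2sB)=\lambda$ values.

*Deletions.* Apply the induction hypothesis to the session of every piece, and delete the open rounds that are deleted there. Each round is passed to exactly one piece, so this removes at most $\delta_{j-1}t$ rounds.

Next, consider each split piece $P$, with heavy child $H=[u,v]$. Delete an open round of $P$ if either of the following holds:

- (a) its bracket covers one of $u-1,\ u,\ v,\ v+1$;
- (b) its hit lies in $H$, and $u<v$.

By Lemma 5, rule (a) applies to at most $4(2j+2)N_{j-1}/s$ rounds of $P$. If $u<v$, then $H$ is one of the runs formed when $P$ was split, so rule (b) applies to at most $N_{j-1}/s$ rounds. At most $t/N_{j-1}$ pieces have been split. The two rules therefore remove at most $(8j+9)t/s$ rounds in all.

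*Colors.* Give each piece a private color, used for all its closed rounds. Rounds of such a color have end brackets of the same interval, so they do not conflict. Color each remaining open round by a pair: the light depth of its piece, and its color in the session of that piece. This uses at most $\chi_j$ colors in total.

*Conflicts.* We claim that two remaining open rounds do not conflict if they belong to different pieces $P,P'$ of equal light depth. Given the claim, all conflicts within a color occur within one piece, where the induction hypothesis bounds them.

If neither piece is an ancestor of the other, they are disjoint, and the claim follows from $(*)$. So suppose that $P$ is a proper ancestor of $P'$. The path from $P$ to $P'$ uses only heavy children, so $P'$ is contained in the heavy child $[u,v]$ of $P$. By $(*)$, the bracket $\beta'$ from $P'$ has its marks in $[u-1,v+1]$ and covers only points of $[u+1,v-1]$. Let $\beta=(l,x,r)$ be the bracket from $P$.

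If $x<u$, then by rule (a), $\beta$ covers neither $u$ nor $u-1$. Hence its marks are at most $u$, and the points it covers are at most $u-2$. Neither bracket covers a mark of the other. The case $x>v$ is symmetric.

If $u\le x\le v$, then rule (b) forces $u=x=v$, and rule (a) forces $\beta=(x-1,x,x+1)$. Now neither bracket covers any point. This proves the claim. ∎

### 4.3 Counting Probes

**Theorem 2.** *For every fixed $d\ge2$, there is a deterministic comparison-based algorithm that finds a local maximum of any array on $[n]^d$. If the array is totally $k$-modal, where $k\ge2$ is not given to the algorithm, then the number of probes is*
$$O\big(k\cdot2^{6d\sqrt{\lg k\,\lg\lg k}}\cdot\lg n\big).$$

*Proof.* Suppose first that $k$ is known and is at least a sufficiently large constant $k_0(d)$. For integers $h\ge1$ and $B\geq 2$ chosen below, put $s=34dh^2$. Run the product search with sessions of order $h$ for $T=N_h$ rounds. Let
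$$\chi=2sB\lambda^h,\qquad q=8Bs^{h+1}.$$

Suppose the search does not stop. Apply Lemma 6 in each coordinate. Each application deletes at most $T/(2d)$ rounds, so at least $T/2$ rounds survive all of them. At least $T/(2\chi^d)$ of these share the same vector of $d$ colors.

Within this set, each round conflicts, in some coordinate, with at most $d(N_0-1)$ others. Greedy selection therefore gives at least
$$\frac{T}{2\chi^d\cdot dN_0}=\frac{B^h}{2d\chi^d}$$
rounds without any conflict. By Lemma 3, the search must stop within $T$ rounds provided that
$$B^h>2d\,\chi^d\,k.\tag{1}$$

Put $K=\lg k$ and $R=\sqrt{K\lg K}$, and choose
$$h=\Big\lceil\sqrt{K/\lg K}\,\Big\rceil,\qquad B=\big\lceil k^{1/h}K^{3d}\big\rceil .$$
None of these parameters depends on $n$. As $k\to\infty$, we have
$$k^{1/h}\le2^R,\qquad K=2^{o(R)},\qquad h=o(R),\qquad 2^R\le K^h\le2^{(1+o(1))R}.$$
Hence $B\le2^{(1+o(1))R}$, and both $s$ and $\lambda$ are at most $K$ for large $k$. It follows that
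$$\chi,\ q\le2^{(2+o(1))R},\qquad k\,2^{3dR}\le B^h\le k\,2^{(3d+o(1))R}.$$
So (1) holds for $k\ge k_0$. By Lemma 4, the number of probes is at most
$$Tq^d=sLB^hq^d\le kL\,2^{(5d+o(1))R}.$$

When $k$ is unknown, make successive runs with the guesses $k_0,2k_0,4k_0,\dots$ until one stops. By Lemma 3, any output is correct. The last guess is at most $\max\{k_0,2k\}$, and the guesses form a geometric sequence. Summing their costs gives the stated bound. ∎

Together with Lemma 2, this gives the following.

**Corollary 1.** *In fixed dimension, $O(k^{1+o(1)}\lg n)$ probes suffice to find a local maximum of an array that is the pointwise maximum of $k$ totally unimodal arrays, or that differs from a totally unimodal array in at most $k$ entries. Neither the constituent arrays nor the changed positions need be known.*

## 5 Deterministic Lower Bounds

### 5.1 Local Optimization

A *walk* is a sequence $p_0,p_1,\dots,p_m$ in $[n]^d$, where $p_0=(1,\dots,1)$ and each $p_t$ differs from $p_{t-1}$ in exactly one coordinate $i_t$. Let $\varepsilon_t=\pm1$ be the sign of that change. The *segment* $\sigma_t$ consists of the grid points from $p_{t-1}$, exclusive, to $p_t$, inclusive. Segments may intersect.

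The *array of the walk* has the value $3nt+\varepsilon_ty_{i_t}$ at a point $y$ if $\sigma_t$ is the last segment containing $y$. A point on no segment is a *background* point, and its value is minus its lexicographic rank. All these values are distinct.

**Lemma 7.** *The array of a walk with $m\ge1$ segments is totally $(m+1)$-modal, and its only local maximum is $p_m$.*

*Proof.* Fix a subarray. Decreasing a coordinate of a background point always increases the value. So the only background point that can be a local maximum is the lexicographically first point of the subarray.

Suppose $y$ takes its value from $\sigma_t$, and the subarray contains a later point of $\sigma_t$. The first such point is adjacent to $y$ and has a larger value. Thus each segment accounts for at most one local maximum.

In the full array, the only candidates left are $p_0$, if it is a background point, and the points $p_t$ that take their value from $\sigma_t$. For $t<m$, such a candidate $p_t$ is exceeded by the first point of $\sigma_{t+1}$. ∎

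**Theorem 3.** *Let $d,k\ge2$ and $n\ge4d$. Every deterministic algorithm that finds a local maximum of a totally $k$-modal array makes at least*
$$\min\Big\{(k-1)(\lfloor\lg n\rfloor-2),\ \lfloor n/(4d)\rfloor^{d-1}\Big\}$$
*probes in the worst case, even on arrays with a unique local maximum.*

*Proof.* Put $\theta=\lfloor n/(4d)\rfloor$, and let $i_t\equiv t\pmod d$. The adversary works in phases of $\lfloor\lg n\rfloor-2$ probes, and fixes $p_t$ at the end of phase $t$. We describe it for as long as the number of probes is below the claimed bound.

For $1\le j\le d$, let $F_t^j(p)$ be the set of points that agree with $p$ outside the coordinates $i_t,\dots,i_{t+j-1}$. The adversary maintains the following invariant.

> At the start of phase $t$, the set $F_t^j(p_{t-1})$ contains fewer than $\theta^{j-1}$ probed points, for each $j$.

For $j=1$, this says that the line that will carry $\sigma_t$ has not been probed. For $j=d$, it follows from the bound on the number of probes. The invariant holds initially.

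*Choosing candidates.* For $z\in[n]$, let $p(z)$ be $p_{t-1}$ with coordinate $i_t$ set to $z$. Call $z$ *bad* if, for some $j\le d-1$, the set $F_{t+1}^j(p(z))$ contains at least $\theta^{j-1}$ probed points at the start of the phase.

For fixed $j$, these $n$ sets partition $F_t^{j+1}(p_{t-1})$, which contains fewer than $\theta^j$ probed points. So each $j$ makes fewer than $\theta$ values bad, and at most $n/4$ values are bad in all. Hence one side of coordinate $i_t$ of $p_{t-1}$ holds at least $(3n/4-1)/2\ge n/4$ values that are not bad. Let $C$ be the set of these *candidates*. The choice of side fixes $\varepsilon_t$, and it fixes the ray from $p_{t-1}$, exclusive, that will contain $\sigma_t$.

*Answering probes.* When $y$ is probed, remove $y_{i_t}$ from $C$ if it is present. If $y$ lies on the ray, the remaining candidates divide into those before $y$ and those beyond it. Keep only the larger group. In either case, the arrays of the walks $p_0,\dots,p_{t-1},p(z)$ for $z\in C$ now all have the same value at $y$, and the adversary returns it. These arrays also agree with the answers from earlier phases, because the ray was unprobed when this phase began.

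Each probe leaves at least half of the quantity $|C|+1$. After $u$ probes of the phase, therefore, $|C|+1>n/2^{u+2}$. It follows that $|C|\ge2$ while the phase is incomplete, and $|C|\ge1$ at its end.

At the end of the phase, choose any $z\in C$ and set $p_t=p(z)$. No probe of the phase had coordinate $i_t$ equal to $z$. So the sets $F_{t+1}^j(p_t)$ with $j\le d-1$ received no new probes, and the invariant is restored.

If the algorithm halts below the claimed bound, it does so during an incomplete phase $t\le k-1$. Two different candidates then give arrays consistent with all answers. By Lemma 7, both arrays are totally $k$-modal and their unique local maxima differ. The algorithm is wrong on one of them. ∎

Theorems 2 and 3, together with the general $O(n^{d-1})$ algorithm [9], determine the deterministic complexity for all $k\ge2$ up to constants and the factor $2^{6d\sqrt{\lg k\lg\lg k}}=k^{o(1)}$.

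### 5.2 Global Optimization

**Lemma 8.** *Every deterministic algorithm that finds the global maximum of a totally $2$-modal array makes at least $n^d-1$ probes in the worst case.*

*Proof.* Give the algorithm the array that consists entirely of background points. Raising any single entry to the value $1$ produces a totally $2$-modal array, because only that entry and the first point of a subarray can be local maxima. So the algorithm cannot output $(1,\dots,1)$ while another entry remains unprobed. ∎

## 6 Randomized Algorithms

**Theorem 4.** *Let $d\ge2$ and $2\le k\le n^{1/4}$. Every randomized algorithm that finds a local maximum of a totally $k$-modal array with probability at least $2/3$ makes $\Omega(k\lg n)$ probes in the worst case. This holds even if the array has a unique local maximum and each axis-parallel line has at most two.*

*Proof.* Put $m=k-1$ and $w=\lfloor(n-1)/m\rfloor$. Take disjoint intervals $J_1<\cdots<J_m$ of size $w$ in $[2,n]$, and choose $z_t\in J_t$ uniformly and independently. Let $i_t$ be $1$ for odd $t$ and $2$ for even $t$. Obtain $p_t$ from $p_{t-1}$ by setting coordinate $i_t$ to $z_t$. Let $g_t$ be the array of the first $t$ segments. The input is $g_m$.

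The walk is monotone, so its segments meet each axis-parallel line in an interval, along which the values increase. Only the end of this interval and the first point of the line can be local maxima of the line. Lemma 7 gives the other required properties.

For $t\ge2$, every point of $\sigma_t$ has coordinate $i_{t-1}$ equal to $z_{t-1}\in J_{t-1}$. Every point of $\sigma_1$ has second coordinate $1$. Hence the position of a probe leaves at most one odd and one even index $t$ for which it could lie on $\sigma_t$. Each probe thus has at most three possible answers.

By averaging, it suffices to bound the success probability of a deterministic algorithm that makes at most $T$ probes. At the cost of one probe, we may assume that it probes its output.

For $0\le t\le m-2$, let $E_t$ be the following event: run on $g_t$ for at most $T$ probes, the algorithm probes a point whose first or second coordinate is one of $z_{t+1},\dots,z_m$. That run is independent of these variables, and each coordinate lies in at most one of the intervals. So $\Pr[E_t]\le2T/w$.

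Suppose the algorithm succeeds on $g_m$ but never probes some segment $\sigma_{t+1}$. Then $t\le m-2$, because the output lies on $\sigma_m$. The runs on $g_m$ and $g_t$ make the same probes up to and including the first probe on a segment $\sigma_u$ with $u>t$. Necessarily $u\ge t+2$. This probe has a coordinate equal to $z_{u-1}$, so $E_t$ occurs.

Suppose instead that the algorithm succeeds and probes every segment. Then the sequence of answers determines $z_1,\dots,z_{m-1}$, and it determines $z_m$ through the output. This can happen for at most $3^T$ of the $w^m$ inputs. Altogether,
$$\Pr[\text{success}]\le\frac{2Tm}{w}+\frac{3^T}{w^m}.$$

For large $n$ we have $w\ge n^{3/4}/2$. If $T\le\frac14m\lg n$, the right side is then at most $n^{-1/4}\lg n+(2n^{-0.35})^m$, which tends to $0$. ∎

Taking $k=\lfloor n^{1/4}\rfloor$ gives the last row of Table 1.

## 7 Conclusion

The logarithmic search time of totally unimodal matrices does not depend on uniqueness of the maximum. In every fixed dimension it persists under any constant bound on the number of local maxima per subarray, and the deterministic cost grows almost linearly with that bound until it reaches $n^{d-1}$.

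Three gaps remain. We do not know whether the factor $k^{o(1)}$ in Theorem 2 can be removed, even for matrices. We have not determined the randomized complexity for $k>n^{1/4}$. Finally, our constants grow quickly with the dimension, and the dependence on $d$ is left open.
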